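# Shortest Distribution-Free Confidence Intervals for the Median and a Narrower Generalized HulC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-statistic interval for a median is valid for every distribution, and it underlies the generalized HulC (GHulC). Paul and Kuchibhotla found the limit law of its width relative to the oracle Wald interval. The limit is one when the density at the median is finite and positive, and is random otherwise. We construct an interval with the same finite-sample coverage whose limit law has a strictly smaller mean in all of their non-standard cases, and at every symmetric standard distribution except the Laplace. At the remaining distributions the limit is unchanged. In the non-standard cases no valid confidence set does better. In the standard case the constant depends on the Fisher information, and it is optimal among shift-equivariant procedures with asymptotically exact coverage. For normal data at the 95% level the mean width ratio falls from 1 to about 0.895. Applied to the batch estimates of GHulC, the interval reduces the mean excess width over Wald from 25% to about 12%.

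## 1 Introduction

Let $X_1,\dots,X_n$ be independent with a common median $\theta_0$, so that $\mathbb P(X_i\le\theta_0)\ge1/2$ and $\mathbb P(X_i\ge\theta_0)\ge 1/2$. Inverting the equal-tailed sign test gives the interval of Scheffé and Tukey (1945), whose coverage needs no further assumption. The interval also applies to general functionals. One splits the data into $B$ batches, computes a nearly median-unbiased estimator on each, and treats the $B$ estimates as the sample. This is HulC (Kuchibhotla et al., 2024) when $B$ is minimal, and GHulC (Paul and Kuchibhotla, 2024; henceforth PK) for larger $B$.

PK analyze the width for i.i.d. data whose distribution function satisfies $F(\theta_0+h)-1/2\approx\psi(h)$, where
$$
\psi(h)=M_+h^\rho\,\mathbf 1\{h>0\}-M_-|h|^\rho\,\mathbf 1\{h<0\},\qquad \rho,M_-,M_+>0 .
$$
We call the case $\rho=1$, $M_-=M_+=M$ *standard*, and all other cases *non-standard*. Write $g=\psi^{-1}$, and let $z=z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. Theorems 2–4 of PK show that the width of the Scheffé–Tukey interval, divided by that of the oracle Wald interval, converges in distribution to
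$$
\frac{g(Z+z)-g(Z-z)}{g(z)-g(-z)},\qquad Z\sim N(0,1). \tag{1}
$$
Their Theorem 7 transfers this to GHulC. For asymptotically normal estimators it gives the ratio $\sqrt{\pi/2}\approx1.25$ against the full-sample Wald interval.

We show that (1) can be improved without giving up finite-sample validity, and we determine by how much. The method is to divide the error probability unequally between the two tails of the sign test, as Pratt (1961, 1963) and Yu and Hoff (2018) do for a normal mean. Their division relies on prior information or on data from other groups. Here the sample itself supplies the information. Our contributions are the following.

1. A subsample with equally many observations on each side of the median is exactly independent of the sign statistic, even for non-identically distributed data. It can therefore choose the division at no cost in coverage (Theorem 1).
2. In the standard symmetric case we obtain a new limit law. Its mean is below one unless $F$ is a Laplace distribution (Theorem 2).
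3. In every non-standard case the same interval has a limit law with smaller mean than (1). The factor gained is unbounded as $\rho\to0$ (Theorem 3).
4. We prove matching lower bounds, and show that no single procedure improves on (1) at all standard distributions other than the Laplace (Theorem 4).
5. We obtain a narrower GHulC from the same batch estimates (Theorem 5).

**Organization.** Section 2 gives the interval and its coverage. Section 3 contains the limit laws and lower bounds. Section 4 treats GHulC, and Section 5 lists what remains open. Related work is reviewed in Section S.1 of the appendix, and the proofs follow it. Throughout, $\alpha\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $L=\log n$.

## 2 Confidence Intervals from Balanced Subsamples

**Algorithm 1 (confidence interval for the median).** *Input:* the sample, the level $1-\alpha$, a pilot size $k<n$ and a weight rule.

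1. Set aside the first $k$ observations as the *pilot*. Let $X_{(1)}\le\dots\le X_{(m)}$ be the other $m=n-k$, with $X_{(0)}=-\infty$ and $X_{(m+1)}=\infty$.
2. Let $G$ be the $\mathrm{Bin}(m,1/2)$ distribution function. Put $\beta=\alpha/(2n)$ and $q=\min\{j:G(j)\ge\beta\}$. Draw $U_0\sim\mathrm{Unif}(0,1)$ and set $p_j=G(j-1)+U_0\{G(j)-G(j-1)\}$.
3. For each $q\le j\le m-q$, let $\mathcal R_j$ be the union of independent uniformly random $q$-subsets of $\{1,\dots,j\}$ and $\{j+1,\dots,m\}$. The sorted list $(X_{(r)})_{r\in\mathcal R_j}$ is the $j$th *balanced subsample*.
4. Call $(j,\theta)$ a *candidate* if $q\le j\le m-q$ and $X_{(j)}\le\theta\le X_{(j+1)}$. The weight rule gives $\widehat w(j,\theta)\in[0,1]$ as a fixed measurable function of $\theta$, the pilot and the $j$th balanced subsample. Accept the candidate if
$$
0\le p_j-a(j,\theta)\le1-\alpha,\qquad a(j,\theta)=\beta+(\alpha-2\beta)\widehat w(j,\theta). \tag{2}
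$$
5. Let $\widehat C_n$ be the set of $\theta$ that occur in an accepted candidate. Return its closed convex hull $\widehat{\mathrm{CI}}_n$.

The constant weight $1/2$ gives a randomized Scheffé–Tukey interval. The next result holds for every weight rule, and it allows the median bias needed in Section 4.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent, with $\min\{\mathbb P(X_i\le\theta_0),\mathbb P(X_i\ge\theta_0)\}\ge1/2-\mathcal E$ for all $i$, where $0\le\mathcal E<1/2$. Then*
$$
\mathbb P(\theta_0\notin\widehat{\mathrm{CI}}_n)\le\mathbb P(\theta_0\notin\widehat C_n)\le\alpha+\sqrt{\alpha(1-\alpha)\{\exp(4n\mathcal E^2)-1\}} .
$$
*In particular, a common median is covered with probability at least $1-\alpha$ for every $n$. If $\mathcal E=0$ and no $X_i$ has an atom at $\theta_0$, then $\mathbb P(\theta_0\in\widehat C_n)=1-\alpha$.*

**Outline of the proof.** The signs of the $X_i-\theta_0$ are exchangeable even when the observations are not. Whatever the number of negative signs, the indices in the balanced subsample form a uniformly random pair of disjoint $q$-sets. So $a$ is independent of the uniform $p$-value. Section S.3 gives the details.

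We now choose the weights. Let $c(b)$ be the $(1-\alpha)$-quantile of $|Z+b|$, and put $w(b)=\Phi(-b-c(b))/\alpha$. Then
$$
|s+b|\le c(b)\iff0\le\Phi(s)-\alpha w(b)\le1-\alpha. \tag{3}
$$
Implicit differentiation gives $c'(b)=\tanh(bc(b))\in(-1,1)$. Hence $w$ is Lipschitz and strictly decreasing. It satisfies $w(-\infty)=1$, $w(0)=1/2$ and $w(\infty)=0$.

**Algorithm 2 (weight rule).** If $n<200$, take $k=0$ and $\widehat w\equiv1/2$. Otherwise take $k=\lfloor n/L\rfloor$, and let $\widetilde F$ be the empirical distribution function of the pilot. Put
$$
\delta=\frac1{L\sqrt n},\qquad J=\lceil L^2\rceil,\qquad \xi_i=\widetilde F^{-1}(1/2+i\delta)\quad(|i|\le J+1).
$$
If two of the $\xi_i$ coincide, take $\widehat w\equiv 1/2$. Otherwise use the first step that applies.

1. *Singularity.* For $|i|\le J$ let $D_i=\bigl|\log\{(\xi_{i+1}-\xi_i)/(\xi_i-\xi_{i-1})\}\bigr|$. If $\max_iD_i>1/L$, let $A=\xi_i$ for the first maximizing $i$, and take $\widehat w(j,\theta)=\mathbf 1\{\theta<A\}$.
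2. *Symmetry.* Suppose $\inf_y\sup_x|\widetilde F(y+x)+\widetilde F(y-x)-1|\le n^{-1/4}$. Put $\widehat\sigma=(\xi_1-\xi_0)/(2\delta)$. Let $\mathcal H$ be the class of odd $C^1$ functions that vanish outside $[-L,L]$ and have an $L$-Lipschitz derivative. Choose $h\in\mathcal H$ to maximize
$$
\frac1k\sum_{i\le k}(2h'-h^2)\Bigl(\frac{X_i-\xi_0}{\widehat\sigma}\Bigr).
$$
With $\chi(x)=h(x/\widehat\sigma)$, take
$$
\widehat w(j,\theta)=w(b(j,\theta)),\qquad b(j,\theta)=-\frac1{\sqrt m}\sum_{r\in\mathcal R_j}\chi(X_{(r)}-\theta). \tag{4}
$$
3. *Neither.* Take $\widehat w\equiv1/2$.

The class $\mathcal H$ is compact in $C^1$, so $h$ can be chosen as a measurable function of the standardized pilot. The resulting interval is equivariant under increasing affine maps. It uses no knowledge of $F$, $\rho$ or $M_\pm$. From now on $\widehat{\mathrm{CI}}_n$ uses Algorithm 2 unless we say otherwise.

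## 3 Width Analysis

Let the observations be i.i.d. from $F_n$. We assume that, for some $C_0,\Delta,\eta>0$,
$$
|F_n(\theta_0+h)-1/2-\psi(h)|\le C_0|h|^{\rho+\Delta}+C_0n^{-1/2-\Delta}\qquad(|h|<\eta). \tag{A}
$$
In the standard case we also assume that, for a continuous distribution function $F$,
$$
\sup_x|F_n(x)-F(x)|\le C_0n^{-1/2-\Delta}. \tag{B}
$$
For a fixed continuous $F_n=F$, (A) is exactly the assumption of PK's Theorem 4, and (B) is automatic. The dependence on $n$ is included for Section 4. As in PK, the width ratio is
$$
\mathrm{WR}_n=\frac{\mathrm{Width}(\widehat{\mathrm{CI}}_n)}{g(z/(2\sqrt n))-g(-z/(2\sqrt n))}.
$$

Our limit laws form a family indexed by $e\in[0,1]$. For $e>0$ put $\lambda^2=1/e-1$, and let $S\sim N(0,1)$ and $V\sim N(0,\lambda^2)$ be independent. Define the strictly increasing random functions
$$
H_e(t)=\Phi(S+t)-\alpha w(V+\lambda^2t)\quad(e>0),\qquad H_0(t)=\Phi(S+t)-\alpha\mathbf 1\{t<0\},
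$$
and set
$$
T_e^-=\inf\{t:H_e(t)\ge0\},\qquad T_e^+=\sup\{t:H_e(t)\le1-\alpha\},\qquad\kappa_\alpha(e)=\frac{\mathbb E(T_e^+-T_e^-)}{2z}.
$$
At $e=1$ we have $T_1^\pm=-S\pm z$, the endpoints in (1). At $e=0$,
$$
T_0^-=\min\{0,-S-z_\alpha\},\qquad T_0^+=\max\{0,-S+z_\alpha\}.
$$
For $0<e<1$, Lemma 4 gives
$$
\kappa_\alpha(e)=\frac{e}{2zr}\int_{\mathbb R}\mathbb P\{|Z+u|\le r\,c(ru)\}\,du,\qquad r=\sqrt{1-e}. \tag{5}
$$

### 3.1 Width under standard assumptions

Let $I(F)\in(0,\infty]$ be the Fisher information for location. It equals $\int(f'/f)^2f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise. The efficiency of the sample median in the location family of $F$ is
$$
e(F)=4M^2/I(F)\in[0,1].
$$

**Theorem 2.** *Assume (A) and (B) in the standard case, and let $e=e(F)$.*

1. *If $F$ is symmetric, then $\mathrm{WR}_n\xrightarrow{d}(T_e^+-T_e^-)/(2z)$.*
2. *If $F$ is not symmetric, then $\mathrm{WR}_n\xrightarrow{P}1$.*
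3. *For any given $F$, symmetric or not, the limit in part 1 is attained by rule (4) with deterministic functions $\chi=\chi_n$. These depend on $F$ only up to translation.*
4. *The mean $\kappa_\alpha(e)$ of the limit in part 1 is at most one. It equals one if and only if $F$ is a Laplace distribution.*

### 3.2 Width under non-standard assumptions

Here the median is a singular point of $F$. The pilot locates this point more accurately than the sample median does.

**Theorem 3.** *Assume (A) in any non-standard case. Then*
$$
\mathrm{WR}_n\xrightarrow{d}\frac{g(\max\{0,Z+z_\alpha\})-g(\min\{0,Z-z_\alpha\})}{g(z)-g(-z)}.
$$
*The mean of this limit is*
$$
\pi_\alpha(\rho)=z^{-1/\rho}\,\mathbb E\bigl[(Z+z_\alpha)_+^{1/\rho}\bigr].
$$
*It is strictly smaller than the mean of (1), and the ratio of the two means tends to zero as $\rho\to0$.*

Note that $\kappa_\alpha(0)=\pi_\alpha(1)$. The table gives numerical values of the limiting means at $\alpha=0.05$. They are not used in the proofs.

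| Distribution | Scheffé–Tukey, from (1) | $\widehat{\mathrm{CI}}_n$ |
|---|---|---|
| Laplace | 1 | 1 |
| Normal | 1 | 0.895 |
| Uniform | 1 | 0.850 |
| $\rho=1$, $M_-\ne M_+$ | 1 | 0.850 |
| $\rho=2$ | 0.948 | 0.863 |
| $\rho=1/2$ | 1.257 | 0.961 |
| $\rho=1/4$ | 2.764 | 1.798 |

### 3.3 Lower bounds

Let $C=(C_n)$ be a sequence of jointly measurable, possibly randomized, confidence sets.

- We call $C$ *valid* if $C_n$ covers each median of each continuous distribution with probability at least $1-\alpha$ under i.i.d. sampling.
- We call $C$ *locally exact at $F$* if its coverage tends to $1-\alpha$ under $P_n^{\otimes n}$ whenever the $P_n$ are continuous, have the same median as $F$, and $P_n^{\otimes n}$ is contiguous to $F^{\otimes n}$.

The Scheffé–Tukey interval is locally exact. So are the intervals of Theorem 2 when $e(F)>0$; see Section S.4.

Define $\mathrm{WR}(C_n)$ using Lebesgue measure as the width, and put
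$$
\mathcal W(C;F)=\lim_{x\to\infty}\limsup_{n\to\infty}\mathbb E_F\min\{\mathrm{WR}(C_n),x\}.
$$
When the ratio has a limit law, $\mathcal W$ is the mean of that law.

**Theorem 4.** *Let $F_n=F$ be continuous and satisfy (A), and let $C$ be valid.*

1. *In every case, $\mathcal W(C;F)\ge\pi_\alpha(\rho)$.*
2. *In the standard case, let $e=e(F)$. Suppose that $e\in\{0,1\}$, or that $C$ is locally exact at every translate of $F$. Then $\mathcal W(C;F(\cdot-\vartheta))\ge\kappa_\alpha(e)$ for almost every $\vartheta$.*
3. *In the standard case with $0<e<1$, without local exactness, for almost every $\vartheta$,*
$$
\mathcal W(C;F(\cdot-\vartheta))\ge\underline\kappa_\alpha(e):=\sup_{\gamma\ge0}\frac1z\sqrt{\frac{\gamma+e}{\gamma+1}}\;\mathbb E\Bigl[\Bigl(c_\gamma+\frac{\gamma Z^2}{1+\gamma}\Bigr)_+^{1/2}\Bigr].
$$
*Here $c_\gamma$ is the $(1-\alpha)$-quantile of $Z_1^2-\gamma Z_2^2$ for independent standard normal $Z_1,Z_2$.*
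4. *Suppose $F$ has a positive Lipschitz density near $\theta_0$. There is a family $(F_\tau)_{|\tau|<\tau_0}$ of standard distributions, not depending on $C$, with $|\log(dF_\tau/dF)|\le|\tau|$, such that $\mathcal W(C;F_\tau)\ge1$ for almost every $\tau$.*

*If $C$ is shift-equivariant, parts 2 and 3 hold for every $\vartheta$.*

**Remark 1 (Sense of optimality).** In the non-standard cases, and for symmetric $F$ with $I(F)=\infty$, part 1 shows that $\widehat{\mathrm{CI}}_n$ is optimal among all valid sets. This includes sets designed with full knowledge of $F$.

For symmetric $F$ with finite information, it is optimal among locally exact equivariant procedures. Part 3 limits what a conservative procedure could gain. For normal data and $\alpha=0.05$, the choice $\gamma=2$ gives a lower bound of about $0.888$, against the attained $0.895$.

Part 4 explains the value one in Theorem 2(2). Any prescribed non-Laplace shape can be improved, but no procedure improves at all distributions near it.

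**Remark 2 (The comparison is in mean).** The new interval is not shorter on every sample. For $e<1$ the limiting width is random, and it exceeds (1) with positive probability.

## 4 A Narrower Generalized HulC

Let $W_1,\dots,W_N$ be independent, and let $\widehat\theta_1,\dots,\widehat\theta_B$ be estimates of $\theta_0$ from disjoint batches. Let $\mathcal E_B$ be their largest median bias, that is, the smallest $\mathcal E$ for which they satisfy the inequality assumed in Theorem 1. Let $\widehat{\mathrm{CI}}_{N,B}$ be our interval applied to these estimates, with $n=B$. It needs no evaluations of the estimator beyond those of GHulC.

**Theorem 5.** *If $\mathcal E_B<1/2$, then*
$$
\mathbb P(\theta_0\notin\widehat{\mathrm{CI}}_{N,B})\le\alpha+\sqrt{\alpha(1-\alpha)\{\exp(4B\mathcal E_B^2)-1\}}.
$$
*Suppose further that the estimates are identically distributed and $B\to\infty$. Let $F_{N,B}$ be the distribution function of $r_{N/B}(\widehat\theta_1-\theta_0)$ for a rate $r_{N/B}>0$.*

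1. *Let $\rho\neq1$. Suppose $|F_{N,B}(0)-1/2|=O(B^{-1/2-\Delta})$ and*
$$
|F_{N,B}(t)-F_{N,B}(0)-M_N|t|^\rho\operatorname{sgn}t|\le C_N|t|^{\rho+\Delta}\qquad(|t|<\eta),
$$
*where $\Delta>0$ and $C_N$, $M_N$, $1/M_N$ are bounded. Then*
$$
B^{1/(2\rho)}r_{N/B}M_N^{1/\rho}\,\mathrm{Width}(\widehat{\mathrm{CI}}_{N,B})\xrightarrow{d}2^{-1/\rho}\bigl\{(z_\alpha+Z)_+^{1/\rho}+(z_\alpha-Z)_+^{1/\rho}\bigr\}.
$$
*This limit has a strictly smaller mean than the limit in PK's Theorem 7.*

2. *Let $r_{N/B}=\sqrt{N/B}/\sigma$ and $\sup_t|F_{N,B}(t)-\Phi(t)|=O(B^{-1/2-\Delta})$ for some $\Delta>0$. Then*
$$
\frac{\mathrm{Width}(\widehat{\mathrm{CI}}_{N,B})}{2z\sigma/\sqrt N}\xrightarrow{d}\sqrt{\frac\pi2}\;\frac{T^+_{2/\pi}-T^-_{2/\pi}}{2z}.
$$
*The mean of the limit is $\sqrt{\pi/2}\,\kappa_\alpha(2/\pi)<\sqrt{\pi/2}$.*

**Remark 3 (Comparison with Wald intervals).** At the 95% level the mean in part 2 is about $1.12$, against $1.25$ for GHulC. The hypothesis holds for any estimator with $\sqrt N(\widehat\theta-\theta_0)\to N(0,\sigma^2)$ if $B$ grows slowly enough. Under a Berry–Esseen bound of order $(N/B)^{-1/2}$, it holds for $B\le N^{1/2-\epsilon}$.

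Now take exactly normal estimates in Theorem 4. Among valid shift-equivariant rules that see only the $B$ estimates, the constant $1.12$ is optimal under local exactness. No such rule goes below about $1.11$.

**Remark 4 (Median bias).** PK bound the miscoverage of GHulC by $\alpha\{1+2B^2\mathcal E_B^2\exp(2B\mathcal E_B)\}$, which tends to $\alpha$ if $B\mathcal E_B\to0$. Our bound needs only $\sqrt B\,\mathcal E_B\to0$. For very small bias, however, ours is linear in $\mathcal E_B$ and theirs is quadratic.

## 5 Conclusions and Future Directions

Among the distributions studied by PK, the Laplace laws are the only ones at which no valid shift-equivariant interval improves on the mean of (1). A single interval attains the bounds of Theorem 4(1)–(2) at all non-standard and all symmetric standard distributions.

Two questions remain. For $0<e<1$ we have only placed the best constant for conservative procedures between $\underline\kappa_\alpha(e)$ and $\kappa_\alpha(e)$. Also, our width results are asymptotic. The tuning in Algorithm 2 was chosen to keep the proofs short, and we claim no gain at moderate sample sizes. Theorem 1 allows any other tuning without loss of coverage.

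## References

- Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.
- Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37.
- Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83.
- Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academic Press.
- He, E. (2026). How many observations does a confidence interval need? arXiv:2612.40279.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Huber, P. J. (1981). *Robust Statistics*. Wiley.
- Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Kabaila, P. and Giri, K. (2009). Confidence intervals in regression utilizing prior information. *J. Statist. Plann. Inference* 139.
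- Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.
- Paul, M. and Kuchibhotla, A. K. (2024). Inference for median and a generalization of HulC. arXiv:2403.06357. Theorem numbers refer to the revised version.
- Peña, E. A. and Kim, T. (2019). Median confidence regions in a nonparametric model. *Electron. J. Stat.* 13.
- Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.
- Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.* 34.
- Scheffé, H. and Tukey, J. W. (1945). Non-parametric estimation. I. Validation of order statistics. *Ann. Math. Statist.* 16.
- Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
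- Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika* 105.
- Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.

# Appendix

## S.1 Related Literature

Peña and Kim (2019) minimize the expected size of distribution-free median regions for a specified $F$, and also propose plug-in versions. Their optimal regions are unions of gaps between order statistics, with the gap indices chosen independently of the data. Our interval lies outside that class, so Theorem 2 does not conflict with their result. He (2026) and Zinovev (2026) settle a conjecture of PK on the smallest sample size that permits a bounded equivariant interval. That is a separate question from the asymptotic width.

The Gaussian ingredients of this paper are known. Pratt (1961) expressed expected length through false-coverage probabilities and found the interval $[T_0^-,T_0^+]$. Up to reparametrization, $w$ is the optimal tail allocation of Pratt (1963), in the form given by Yu and Hoff (2018). Yu and Hoff also choose the allocation from independent data. The limit problem for $0<e<1$ is a known-variance version of the problem of Kabaila and Giri (2009).

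Several other techniques are borrowed.

- Fast estimation of the location of a singularity is studied by Ibragimov and Has'minskii (1981).
- Adaptation to an unknown symmetric density follows Stone (1975) and Bickel (1982). The criterion $2h'-h^2$ is that of Cox (1985).
- Lemma 4(3) averages the coverage constraint over a nuisance parameter, as in Elliott et al. (2015).
- The almost-everywhere bounds follow Le Cam's argument that superefficiency is confined to null sets.

To our knowledge, the balanced-subsample test, the attainment of these Gaussian limits by an equivariant distribution-free interval, and the resulting optimal constants for the median are new.

## S.2 Auxiliary Results

Take $\theta_0=0$. In the standard case, rescale so that $2M=1$. A random quantity is *negligible* if it is $O_P(n^{-\epsilon})$ for some $\epsilon>0$. Multiplication by $L^{O(1)}$ preserves negligibility. Write $X_i=F_n^{-1}(U_i)$ with i.i.d. uniform $U_i$.

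Let $\|\cdot\|$ be the $L^2(F)$ norm and $\mathcal J(\chi)=\int(2\chi'-\chi^2)\,dF$. Huber (1981, Section 4.4) shows that $I(F)$ is the supremum of $(\int\chi'dF)^2/\|\chi\|^2$ over compactly supported $C^1$ functions with $\|\chi\|>0$. Optimizing over multiples of $\chi$ and mollifying gives
$$
I(F)=\sup_{\chi\in C_c^\infty}\mathcal J(\chi). \tag{E.1}
$$

In the standard case with $I=I(F)<\infty$, put $\ell=-f'/f$. Since $f(0)=1/2$, the function $\ell-\operatorname{sgn}$ has $F$-integral zero on each half-line. Therefore
$$
\int\ell\operatorname{sgn}\,dF=1,\qquad\|\ell-\operatorname{sgn}\|^2=I-1=\lambda^2. \tag{E.2}
$$
If $\chi$ is a constant plus a compactly supported $C^1$ function, integration by parts gives
$$
\int\chi'\,dF=\int\chi\ell\,dF,\qquad\mathcal J(\chi)=I-\|\chi-\ell\|^2. \tag{E.3}
$$

**Lemma 1.** *Assume (A). Let $\widehat Q$ be the empirical quantile function of the pilot or of the main sample. Let $\nu\in\{k,m\}$ be the size of that sample, and $K$ the number of its $U_i$ that are at most $1/2$. Then*
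$$
\sup_{|u-1/2|\le2L/\sqrt n}\sqrt n\,\bigl|\psi(\widehat Q(u))-(u-K/\nu)\bigr|
$$
*is negligible.*

*Proof.* Fix $0<\epsilon<\min\{\Delta,\Delta/(2\rho)\}$. For $|u-1/2|\le5L/\sqrt n$, put $h_\pm=g(u-1/2\pm n^{-1/2-\epsilon})$. The right side of (A) at $h_\pm$ is $o(n^{-1/2-\epsilon})$, uniformly in $u$. So $F_n(h_-)<u<F_n(h_+)$ for large $n$, and
$$
|\psi(F_n^{-1}(u))-(u-1/2)|\le n^{-1/2-\epsilon}. \tag{E.4}
$$

Write $U_{(i)}=\Gamma_i/\Gamma_{\nu+1}$, where the $\Gamma_i$ are partial sums of standard exponentials. Kolmogorov's maximal inequality and $\Gamma_{\nu+1}/\nu=1+O_P(\nu^{-1/2})$ give
$$
U_{(i)}-U_{(i')}=(i-i')/\nu+O_P(n^{-3/4}L^{O(1)}),
$$
uniformly over indices with $i/\nu$ and $i'/\nu$ within $3L/\sqrt n$ of $1/2$. With probability tending to one, $K$ and $K+1$ are such indices. As $U_{(K)}\le1/2<U_{(K+1)}$, we get $U_{(i)}-1/2=(i-K)/\nu$ up to an error of the same order. Combine this with (E.4). ∎

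From now on let $K$ refer to the main sample, and put
$$
S_n=(2K-m)/\sqrt m,\qquad t(\theta)=2\sqrt m\,\psi(\theta).
$$
Hoeffding's inequality gives $m/2-q\le\sqrt{m\log(1/\beta)/2}=O(\sqrt{nL})$. Also $(m/2-q)/\sqrt m\to\infty$, because $\beta\to0$. Lemma 1 therefore gives, uniformly over candidates,
$$
(2j-m)/\sqrt m=S_n+t(\theta)+\text{negligible}. \tag{E.5}
$$
In particular, $t(X_{(q)})\to-\infty$ and $t(X_{(m-q+1)})\to\infty$ in probability.

**Lemma 2.** *Assume (A), and also (B) in the standard case. With probability tending to one, Algorithm 2 uses step 1 in the non-standard case, step 2 in the standard symmetric case, and step 3 in the standard asymmetric case. In the first case $t(A)\xrightarrow{P}0$. In the second, $\widehat\sigma\xrightarrow{P}1$ and*
$$
\|\chi-\ell\|\xrightarrow{P}0\quad\text{if }I<\infty,\qquad\frac{\int\chi'dF}{1+\|\chi\|}\xrightarrow{P}\infty\quad\text{if }I=\infty. \tag{E.6}
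$$

*Proof.* By Lemma 1 and the homogeneity of $g$,
$$
\xi_i=\delta^{1/\rho}g(i+\zeta+\epsilon_i),
$$
where $\zeta=O_P(k^{-1/2}/\delta)=O_P(L^{3/2})$ and $\max_i|\epsilon_i|$ is negligible. On $[-3L^2,3L^2]$, the function $g$ is Hölder of order $\min\{1,1/\rho\}$ with constant $L^{O(1)}$. On the same range, $g(x+1)-g(x)\ge L^{-O(1)}$. Hence the $\xi_i$ are distinct with probability tending to one, and $\max_i|D_i-D(i+\zeta)|$ is negligible, where
$$
D(x)=\Bigl|\log\frac{g(x+1)-g(x)}{g(x)-g(x-1)}\Bigr|.
$$

*Non-standard case.* The function $D$ is continuous and vanishes at $\pm\infty$. It cannot vanish on a whole lattice $y+\mathbb Z$. If it did, $g$ would have constant increments on that lattice, so $g(x)/x$ would have the same finite positive limit in both directions. This forces the standard case.

Thus $y\mapsto\sup_{i\in\mathbb Z}D(i+y)$ is positive, periodic and lower semicontinuous. It has a positive minimum $2d_0$. Choose $x_0$ such that $D<d_0$ outside $[-x_0,x_0]$. Since $\zeta=o_P(J)$, with probability tending to one every $i$ with $|i+\zeta|\le x_0$ has $|i|\le J$. It follows that, with probability tending to one, step 1 applies and its maximizer satisfies $|i+\zeta|\le x_0$. Hence $t(A)=O_P(\sqrt n\,\delta)=O_P(1/L)$.

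*Standard case.* Here $g(x)=2x$ and $D\equiv0$. So step 1 is skipped with probability tending to one, $\widehat\sigma\xrightarrow{P}1$, and $\xi_0$ is negligible. By (B), $\sup|\widetilde F-F|=O_P(k^{-1/2})$.

If $F$ is symmetric, the test in step 2 therefore passes with probability tending to one. Otherwise $y\mapsto\sup_x|F(y+x)+F(y-x)-1|$ is continuous and positive, and tends to one at $\pm\infty$. Its infimum is then positive, and the test fails with probability tending to one.

Now let $F$ be symmetric, and work on the event $1/2\le\widehat\sigma\le2$. The function $\widetilde\chi=\chi/\widehat\sigma$ maximizes $k^{-1}\sum_{i\le k}(2\varphi'-\varphi^2)(X_i-\xi_0)$ over the class $\{\varphi=h(\cdot/\widehat\sigma)/\widehat\sigma:h\in\mathcal H\}$. On this class, $2\varphi'-\varphi^2$ has Lipschitz constant and total variation $L^{O(1)}$. The Lipschitz bound removes $\xi_0$, and integration by parts replaces $\widetilde F$ by $F$. So the criterion differs from $\mathcal J(\varphi)$ by a uniformly negligible amount.

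Every fixed odd $C_c^\infty$ function belongs to the class for large $n$. By symmetry of $F$, passing to the odd part of a function does not decrease $\mathcal J$. Hence (E.1) gives $\mathcal J(\widetilde\chi)\xrightarrow{P}I$. For $I<\infty$, (E.6) follows from (E.3). For $I=\infty$, it follows from
$$
\int\widetilde\chi'dF=\frac{\mathcal J(\widetilde\chi)+\|\widetilde\chi\|^2}2\ge\frac{\sqrt{\mathcal J(\widetilde\chi)}\,(1+\|\widetilde\chi\|)}4,
$$
which holds when $\mathcal J(\widetilde\chi)\ge1$. ∎

**Lemma 3.** *Assume (A) and (B) in the standard case. Let $\chi$ be a $C^1$ function, independent of the main sample and of the sets $\mathcal R_j$, with $\int\chi\,dF=0$. Suppose the supremum norms, Lipschitz constants and total variations of $\chi$ and $\chi'$ are $L^{O(1)}$. Put $X_i^0=F^{-1}(U_i)$ and*
$$
d=\int\chi\operatorname{sgn}\,dF,\qquad\mu_n=\int\chi'dF-d,\qquad V_n=-\frac1{\sqrt m}\sum_{i>k}(\chi-d\operatorname{sgn})(X_i^0).
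$$
*Then $b(j,\theta)-V_n-\mu_nt(\theta)$ is negligible, uniformly over candidates.*

*Proof.* Condition on $\chi$. All errors below are uniform over candidates. Here $t(\theta)=\sqrt m\,\theta$, which is $O_P(L)$ by (E.5).

The set $\mathcal R_j$ omits only $m-2q=O(\sqrt{nL})$ ranks. By this fact and (B), $m^{-1}\sum_{r\in\mathcal R_j}\chi'(X_{(r)})-\int\chi'dF$ is negligible. Moreover,
$$
\mathbb E|\chi(X_i)-\chi(X_i^0)|\le\int|\chi'|\,|F_n-F|\,dx\le L^{O(1)}n^{-1/2-\Delta},
$$
and both samples are ordered as the $U_i$ are. A Taylor expansion in $\theta$ now gives
$$
b(j,\theta)=-\frac1{\sqrt m}\sum_{r\in\mathcal R_j}\chi(X^0_{(r)})+t(\theta)\int\chi'dF+\text{negligible}. \tag{E.7}
$$

We have $\int_{x<0}\chi\,dF=-d/2$ and $|j-K|=O_P(\sqrt{nL})$. So the average of $\chi(X_{(r)}^0)$ over $r\le j$ is $-d+O_P(n^{-1/2}L^{O(1)})$. Likewise, the average over $r>j$ is $d+O_P(n^{-1/2}L^{O(1)})$.

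The omitted ranks are uniform subsets of these two groups, of sizes $j-q$ and $m-j-q$. Hoeffding's inequality holds for sampling without replacement (Hoeffding, 1963, Section 6). Given the data, each of the two omitted sums is therefore within $\|\chi\|_\infty L\sqrt{m-2q}$ of its mean, except with probability $2\exp(-L^2/2)$. A union bound over $j$ yields
$$
\sum_{r\notin\mathcal R_j}\chi(X_{(r)}^0)=-d(2j-m)+O_P(n^{1/4}L^{O(1)}).
$$
Insert this into (E.7). Then use (E.5) and $S_n=-m^{-1/2}\sum_{i>k}\operatorname{sgn}X_i^0$. ∎

**Lemma 4.** *Let $0<e\le1$. For measurable $a:\mathbb R^2\to[0,1]$, put $\Lambda(a)=\int\mathbb E\,a(S+t,V+\lambda^2t)\,dt$. Suppose*
$$
\mathbb E\,a(S,V+\lambda^2u)\ge1-\alpha\qquad\text{for all }u\in\mathbb R. \tag{E.8}
$$

1. *If $e=1$, or if equality holds in (E.8) for all $u$, then $\Lambda(a)\ge2z\kappa_\alpha(e)$.*
2. *If $e<1$, then $\kappa_\alpha(e)<1$ and (5) holds.*
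3. *If $e<1$, then $\Lambda(a)\ge2z\underline\kappa_\alpha(e)$.*

*Proof.* For $e=1$ we have $V=0$ and $\Lambda(a)=\int a(s,0)\,ds$. This is at least $2z$ by the Neyman–Pearson lemma.

Let $e<1$. The shift by $(t,\lambda^2t)$ has likelihood ratio $\exp\{t(S+V)-t^2/(2e)\}$. Integrating over $t$ gives
$$
\Lambda(a)=\sqrt{2\pi e}\;\mathbb E\bigl[a(S,V)\exp\{e(S+V)^2/2\}\bigr].
$$
Equality in (E.8) and completeness of the normal location family give $\mathbb E[a(S,V)\mid V]=1-\alpha$. Apply the Neyman–Pearson lemma conditionally on $V$. Under this constraint, the almost everywhere unique minimizer of $\Lambda$ is
$$
a^*(s,v)=\mathbf 1\{|s+v|\le c(v)\}.
$$
By (3) and Fubini's theorem, $\Lambda(a^*)=\mathbb E(T_e^+-T_e^-)$. This proves part 1.

The function $\mathbf 1\{|s|\le z\}$ satisfies the same constraint, differs from $a^*$ on a set of positive measure, and has $\Lambda=2z$. So $\kappa_\alpha(e)<1$. To get (5), substitute $V+\lambda^2t=ru$ in $\Lambda(a^*)$. Then $dt=(e/r)\,du$ and $S+t+ru=(Z+u)/r$, where $Z=r(S-V/\lambda^2)$ is standard normal.

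For part 3, use the coordinates $s$ and $y=v-\lambda^2s$. Then $\Lambda(a)=\iint a\,p(y)\,ds\,dy$, where $p$ is the $N(0,\lambda^2+\lambda^4)$ density. Average (E.8) over a centered normal $u$, chosen so that $y$ has variance $(1+\gamma)(\lambda^2+\lambda^4)$. This gives $\int a\,dP_\gamma\ge1-\alpha$ for a centered Gaussian law $P_\gamma$.

Under $P_\gamma$, the covariance of $s$ and $y$ is $-\lambda^2$. So the conditional variance of $s$ given $y$ is $\omega^2=(\gamma+e)/(\gamma+1)$. Let $z_2$ be the standardized $y$, and $z_1$ the standardized residual of $s$ given $y$. The density of $P_\gamma$ with respect to $p(y)\,ds\,dy$ is proportional to $\exp\{-(z_1^2-\gamma z_2^2)/2\}$.

By the Neyman–Pearson lemma, $\Lambda$ is minimized under the averaged constraint by $\mathbf 1\{z_1^2-\gamma z_2^2\le c_\gamma\}$. The section of this set at $y$ has length $2\omega(c_\gamma+\gamma z_2^2)_+^{1/2}$. Under $p$, the variable $z_2$ is $N(0,1/(1+\gamma))$. Integrate over $y$ and take the supremum over $\gamma$. ∎

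## S.3 Proof of Theorem 1

Condition on the pilot. For each remaining $i$, the hypothesis lets us choose
$$
\pi_i\in[\mathbb P(X_i<\theta_0),\mathbb P(X_i\le\theta_0)]\quad\text{with}\quad|\pi_i-1/2|\le\mathcal E .
$$
Split the quantile function of $X_i$ at $\pi_i$. This represents $X_i$ as $X_i^{s_i}$, where $X_i^-\le\theta_0\le X_i^+$ and $\mathbb P(s_i=-)=\pi_i$, with all the $X_i^\pm$ and $s_i$ independent.

In this proof let $K$ be the number of negative signs, so that $X_{(K)}\le\theta_0\le X_{(K+1)}$. Let $\mathcal A$ be the event that $(K,\theta_0)$ is an accepted candidate. It implies $\theta_0\in\widehat C_n$. When there are no atoms at $\theta_0$, the two events agree almost surely.

Let $P_0$ be the law under which the signs are fair and everything else is unchanged. Fix $q\le j\le m-q$, and condition on $K=j$ and on all the $X_i^\pm$. Break ties in the ranking by putting negative signs first, and then by index. The set of negative indices is a uniform $j$-subset. Given the signs, $\mathcal R_j$ selects a uniform $q$-subset of the negative indices and an independent uniform $q$-subset of the positive ones.

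By permutation symmetry, the selected pair is uniform over all ordered pairs of disjoint $q$-sets. The balanced subsample consists of the $X_i^-$ on the first set and the $X_i^+$ on the second. Its law given $K=j$ therefore does not depend on $j$. Neither does the law $\Pi$ of $a(j,\theta_0)$, which is supported in $[\beta,\alpha-\beta]$. Thus
$$
P_0(\mathcal A)=\int\sum_{j=q}^{m-q}P_0(K=j)\,P_0(a\le p_j\le a+1-\alpha)\,\Pi(da).
$$
We have $p_j<\beta$ for $j<q$ and $p_j>1-\beta$ for $j>m-q$. So the sum may be extended to all $j$. Since $p_K$ is uniform under $P_0$, we obtain $P_0(\mathcal A)=1-\alpha$.

Finally,
$$
\mathbb E_0(d\mathbb P/dP_0)^2=\prod_i\{1+(2\pi_i-1)^2\}\le\exp(4n\mathcal E^2).
$$
The difference $\mathbb P(\mathcal A^c)-\alpha$ is the $P_0$-covariance of $\mathbf 1_{\mathcal A^c}$ and $d\mathbb P/dP_0$. The Cauchy–Schwarz inequality completes the proof. ∎

## S.4 Proofs of Theorems 2 and 3

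By affine equivariance we may use the normalizations of Section S.2. In this proof put $e=0$ in the non-standard case, $e=1$ in Theorem 2(2), and $e=e(F)$ in Theorem 2(1) and 2(3).

For Theorem 2(3), choose $h_n\in C_c^\infty$ with $\mathcal J(h_n)\to I$, using (E.1). Repeat terms often enough that the bounds of Lemma 3 hold, and put $\chi_n=h_n-\int h_n\,dF$. Centering does not decrease $\mathcal J$. So (E.6) holds by the last step of the proof of Lemma 2.

**Step 1: a monotone approximation.** By the central limit theorem, $\max_j|p_j-\Phi((2j-m)/\sqrt m)|\to0$. Combine this with (E.5), Lemmas 2 and 3, and the Lipschitz property of $w$. We obtain
$$
\sup_{(j,\theta)}|p_j-a(j,\theta)-H_n(t(\theta))|\xrightarrow{P}0,\qquad H_n(t)=\Phi(S_n+t)-\alpha w_n(t), \tag{E.9}
$$
where the supremum is over candidates. Here $w_n(t)=\mathbf 1\{t<t(A)\}$ in the non-standard case, $w_n=1/2$ in Theorem 2(2), and $w_n(t)=w(V_n+\mu_nt)$ otherwise. In Theorem 2(1), the centering required by Lemma 3 holds because $\chi$ is odd.

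We claim that $H_n$ is increasing with probability tending to one, and that its finite-dimensional laws at nonzero points converge to those of $H_e$. For the first two forms of $w_n$ this is immediate, since $t(A)\xrightarrow{P}0$. For the third there are two cases.

- Suppose $I<\infty$. By (E.2), (E.3) and (E.6), $d\to1$ and $\mu_n=\int\chi(\ell-\operatorname{sgn})\,dF\to\lambda^2$ in probability. If $\lambda=0$, then $\mu_n=0$ exactly. So in either event $\mu_n\ge0$ with probability tending to one. A conditional variance calculation gives
$$
V_n=-m^{-1/2}\sum_{i>k}(\ell-\operatorname{sgn})(X_i^0)+o_P(1).
$$
By (E.2) and the central limit theorem, $(S_n,V_n)\xrightarrow{d}(S,V)$.
- Suppose $I=\infty$. We have $|d|\le\|\chi\|$ and $\mathbb E(V_n^2\mid\chi)\le\|\chi\|^2$. So (E.6) gives $\mu_n\to\infty$ and $V_n/\mu_n\to0$ in probability. Hence $w_n(t)\xrightarrow{P}\mathbf 1\{t<0\}$ for $t\ne0$.

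**Step 2: the endpoints.** By Skorokhod's representation, we may assume that $H_n\to H_e$ at all nonzero rationals almost surely, and that the convergences in probability above are almost sure. Take nonzero rationals
$$
t_1<T_e^-<t_2<t_3<T_e^+<t_4 .
$$
Strict monotonicity gives $H_e(t_1)<0<H_e(t_2)$ and $H_e(t_3)<1-\alpha<H_e(t_4)$.

By (E.9) and the monotonicity of $H_n$, for large $n$ every candidate with $t(\theta)\notin[t_1,t_4]$ is rejected. Likewise, every candidate with $t(\theta)\in[t_2,t_3]$ is accepted. By the statement after (E.5), each $\theta$ in the latter range occurs in a candidate. Thus, eventually,
$$
[t_2,t_3]\subseteq t(\widehat C_n)\subseteq[t_1,t_4]. \tag{E.10}
$$
Since $\theta=g(t(\theta)/(2\sqrt m))$, $g$ is positively homogeneous and $m/n\to1$, it follows that
$$
\mathrm{WR}_n\xrightarrow{d}\frac{g(T_e^+)-g(T_e^-)}{g(z)-g(-z)} .
$$
This proves all the stated limits.

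If $e>0$, then $T_e^\pm\ne0$ almost surely. So (E.10) gives $\mathbb P(0\in\widehat{\mathrm{CI}}_n\setminus\widehat C_n)\to0$. This persists under contiguous sequences, and $\widehat C_n$ is exact by Theorem 1. Hence $\widehat{\mathrm{CI}}_n$ is locally exact.

**Step 3: the means.** Fubini's theorem expresses the mean in Theorem 3 and the mean of (1), respectively, as
$$
z^{-1/\rho}\int_0^\infty\Phi(z_\alpha-t)\,d(t^{1/\rho})=\pi_\alpha(\rho)
\qquad\text{and}\qquad
z^{-1/\rho}\int_0^\infty\mathbb P(|Z+t|\le z)\,d(t^{1/\rho}). \tag{E.11}
$$
The factor $M_-^{-1/\rho}+M_+^{-1/\rho}$ has cancelled in both.

The one-sided test is the unique most powerful level-$\alpha$ test of $N(0,1)$ against $N(t,1)$. So the first integrand is strictly smaller than the second for every $t>0$. Their ratio tends to zero as $t\to\infty$, because $z_\alpha<z$. As $\rho\to0$, the probability measure proportional to $\mathbb P(|Z+t|\le z)\,t^{1/\rho-1}dt$ escapes to infinity. Hence the ratio of the means tends to zero. This completes Theorem 3.

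By (E.11) and Lemma 4(2), $\kappa_\alpha(e)<1$ for $e<1$, while $\kappa_\alpha(1)=1$. By (E.2), $e(F)\le1$, with equality if and only if $f'=-f\operatorname{sgn}$ almost everywhere. That equation characterizes the Laplace density, which proves Theorem 2(4). ∎

## S.5 Proof of Theorem 4

**Part 1.** Take $\theta_0=0$ and put $\theta_t=g(t/(2\sqrt n))$. For fixed $t\neq0$, (A) gives $F(\theta_t)=1/2+(t+o(1))/(2\sqrt n)$.

Reweight $F$ by a constant on each side of $\theta_t$ so that both sides have mass $1/2$. The result $P_n$ is continuous with median $\theta_t$. So rejecting when $\theta_t\notin C_n$ is a level-$\alpha$ test of $P_n$. The likelihood ratio of $F^{\otimes n}$ to $P_n^{\otimes n}$ is monotone in $\#\{i:X_i\le\theta_t\}$. The Neyman–Pearson lemma and the central limit theorem give
$$
\liminf_n\mathbb P_F(\theta_t\in C_n)\ge\Phi(z_\alpha-|t|).
$$
Also,
$$
\mathrm{WR}(C_n)=\frac{\int\mathbf 1\{\theta_t\in C_n\}\,dg(t)}{g(z)-g(-z)} .
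$$
Restricting the integral to $|t|\le t_0$ gives a bounded lower bound for the ratio. Apply Fatou's lemma, let $t_0\to\infty$, and use (E.11).

**Parts 2 and 3.** The case $e=0$ is part 1. Let $e>0$, and normalize as in Section S.2. We bound the smaller quantity
$$
\mathcal W_{\rm loc}(\vartheta)=\lim_{t_0\to\infty}\limsup_n\frac1{2z}\int_{-t_0}^{t_0}\mathbb P_{F(\cdot-\vartheta)}(\vartheta+t/\sqrt n\in C_n)\,dt\;\le\;\mathcal W(C;F(\cdot-\vartheta)).
$$
Suppose $\mathcal W_{\rm loc}\le\kappa'$ on a bounded set $E$ of positive measure. It suffices to show that $\kappa'$ is at least the claimed constant.

Let $\Theta$ be uniform on $E$. For $x\in\mathbb R^n$ put $a_n(x)=\mathbb P\{\Theta\in C_n(x+\Theta)\}$, where a scalar is added to every coordinate. Translation is continuous in $L^1$, so the total variation distance between $\Theta$ and $\Theta+t/\sqrt n$ tends to zero. Hence, for $X\sim F^{\otimes n}$ independent of $\Theta$,
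$$
\mathbb P\{\Theta+t/\sqrt n\in C_n(X+\Theta)\}=\mathbb E\,a_n(X-t/\sqrt n)+o(1). \tag{E.12}
$$

Put $S_n'=-n^{-1/2}\sum_i\operatorname{sgn}X_i$ and $V_n'=-n^{-1/2}\sum_i(\ell-\operatorname{sgn})(X_i)$. Pass to a subsequence along which $(S_n',V_n',a_n(X))\xrightarrow{d}(S,V,Y)$, and set $a(S,V)=\mathbb E(Y\mid S,V)$.

We use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). If likelihood ratios converge jointly with $a_n(X)$ to a limit $R$ of mean one, then the expectation of $a_n$ under the alternatives tends to $\mathbb E(YR)$.

A location family with finite Fisher information is locally asymptotically normal (Hájek and Šidák, 1967, Chapter VI). That is, the law of $X-t/\sqrt n$ has log-likelihood ratio $t(S_n'+V_n')-t^2I/2+o_P(1)$. So (E.12) converges to $\mathbb E\,a(S+t,V+\lambda^2t)$. Integrate over $|t|\le t_0$, apply the reverse Fatou lemma on $E$, and let $t_0\to\infty$. This gives
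$$
\Lambda(a)\le2z\kappa' .
$$

It remains to check (E.8). Let $\varphi_n$ be $\ell-\operatorname{sgn}$ truncated at $\pm n^{1/4}$ and then recentered to have $F$-integral zero on each half-line. Since $\ell-\operatorname{sgn}$ already has this property, $\varphi_n\to\ell-\operatorname{sgn}$ in $L^2(F)$.

For fixed $u$ and large $n$, the formula $dP_n=(1-u\varphi_n/\sqrt n)\,dF$ defines a continuous distribution with median zero. Expanding the logarithm shows that $P_n^{\otimes n}$ has log-likelihood ratio $uV_n'-u^2\lambda^2/2+o_P(1)$. Therefore
$$
\mathbb E_{P_n}a_n\to\mathbb E\,a(S,V+\lambda^2u).
$$
The left side is an average of coverage probabilities, so validity gives (E.8). Under local exactness, dominated convergence gives equality. Lemma 4 now proves both parts. For equivariant $C$, the quantity $\mathcal W(C;F(\cdot-\vartheta))$ does not depend on $\vartheta$.

**Part 4.** Let $Y$ have the standard Laplace distribution $F_{\rm Lap}$. Put $\mathcal T=F^{-1}\circ F_{\rm Lap}$, which is strictly increasing, and let $F_\tau$ be the law of $\mathcal T(Y+\tau)$. The likelihood ratio bound is inherited from the Laplace location family.

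Near zero, $\mathcal T$ has a positive Lipschitz derivative. So for small $|\tau|$ the law $F_\tau$ is standard, with median $\mathcal T(\tau)$ and oracle Wald width $2z\mathcal T'(\tau)/\sqrt n$.

Define
$$
C_n'(y_1,\dots,y_n)=\{\tau:\mathcal T(\tau)\in C_n(\mathcal T(y_1),\dots,\mathcal T(y_n))\}.
$$
These sets are valid, because $\mathcal T$ preserves medians and the absence of atoms. The proof of part 2 with $e=1$ shows that $C'$ has $\mathcal W_{\rm loc}(\tau)\ge1$ for almost every $\tau$. For fixed $t_0$ and small $|\tau|$, a change of variables gives
$$
\mathrm{Leb}(C_n)\ge(\mathcal T'(\tau)+o(1))\,\mathrm{Leb}\bigl(C_n'\cap[\tau-t_0/\sqrt n,\tau+t_0/\sqrt n]\bigr).
$$
Hence $\mathcal W(C;F_\tau)\ge1$ for almost every small $\tau$. ∎

## S.6 Proof of Theorem 5

The coverage bound is Theorem 1 with $n=B$. For the widths we use affine equivariance.

In part 1, the variables $M_N^{1/\rho}r_{N/B}(\widehat\theta_j-\theta_0)$ satisfy (A) with $n=B$, $M_\pm=1$ and constants free of $N$. The denominator of $\mathrm{WR}_B$ is $2\{z/(2\sqrt B)\}^{1/\rho}$, so Theorem 3 gives the stated limit. The limit in PK's Theorem 7 is (1) multiplied by the same factor $2(z/2)^{1/\rho}$. The comparison of means therefore also follows from Theorem 3.

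In part 2, the variables $r_{N/B}(\widehat\theta_j-\theta_0)$ satisfy (A) and (B) with $F=\Phi$. Here $M=1/\sqrt{2\pi}$ and $I(F)=1$, so $e(F)=2/\pi$. In the original units, the denominator of $\mathrm{WR}_B$ is $\sqrt{2\pi}\,z\sigma/\sqrt N$. This is $\sqrt{\pi/2}$ times the Wald width $2z\sigma/\sqrt N$. Parts 1 and 4 of Theorem 2 complete the proof. ∎
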